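\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\ve}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Df}{\mathbb{D}_f}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Wr}{Wr}

\begin{document}
\title{A Quantum Memory from Two Reversible\\ Markov Chains That Each Mix in One Step}
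\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two independent copies of a classical Markov chain mix at most a constant factor more slowly than one copy. We show that no dimension-free bound of any form holds for quantum channels, even under every quantum detailed-balance condition. For all $\ve$, $T$ and $k$, we construct a self-adjoint channel that brings every state within distance $\ve$ of the maximally mixed state in one step, while two non-interacting copies of it store a $k$-dimensional quantum system for $T$ steps with error $\ve$ and no intermediate correction. At its fixed point, one copy has strong data-processing constant at most $\ve$ for every quantum $f$-divergence. The construction gives no explicit bound on the dimension. We then show that two copies suffice for primitive channels that satisfy KMS detailed balance and are real in an eigenbasis of their fixed point. For these channels the mixing time of $r\ge2$ copies equals, up to universal constants, the time two copies need to come within $1/(4r)$ of equilibrium.
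\end{abstract}

\section{Introduction}
A strong data-processing inequality (SDPI) records the factor by which a channel shrinks a divergence from a reference state \cite{AG,Rag}. One of its main uses is to bound the time a Markov chain needs to forget its initial state. Classically, such bounds pass from a system to independent copies of it. If one copy is within total variation distance $\ve$ of equilibrium from every initial state, then two copies are within $2\ve$, however they are correlated at the start. More generally, the mixing time of $r$ copies is, up to universal constants, the time one copy needs to come within $1/(4r)$ of equilibrium, see e.g.~\cite{LP,CK}.

For primitive quantum channels, Tan, Tomamichel and George \cite{TTG} bound the asymptotic contraction rate of a sufficiently regular quantum $f$-divergence by the SDPI constant of any $\chi^2_g$-divergence. They obtain equality when the divergence is locally $\chi^2_g$ and the channel satisfies the $g$-detailed balance condition of \cite{Temme}. Reversible quantum chains therefore behave like classical ones once the asymptotic regime is reached. In this work we ask whether detailed balance and contraction of a single system also control when a composite system reaches that regime. They do not.

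\begin{theorem}\label{thm:main}
Let $\ve\in(0,1)$ and $T,k\in\mathbb N$. There exist $d\in\mathbb N$, a channel $\cE$ on $\mathbb C^d$, a channel $\Enc$ from $\mathbb C^k$ to $\mathbb C^d\otimes\mathbb C^d$, and a channel $\Dec$ in the opposite direction, such that the following hold with $\pi=\mathds 1/d$.
\begin{enumerate}
\item $\cE$ is self-adjoint and real. In particular, it satisfies $g$-detailed balance with respect to $\pi$ for every $g$.
\item $\cE(\rho)\ge(1-\ve)\pi$ for every state $\rho$. In particular, $\cE$ is primitive.
\item For all integers $0\le n_1,n_2\le T$,
\begin{equation}\label{eq:memory}
\tfrac12\norm{\Dec\circ(\cE^{\circ n_1}\otimes\cE^{\circ n_2})\circ\Enc-\id}_\diamond\le\ve .
\end{equation}
\end{enumerate}
\end{theorem}

\noindent Both systems are exposed to the noise at every step, and nothing acts on them jointly between encoding and decoding. For $k\ge2$ and $\ve<1/4$, one copy mixes in one step and two copies need more than $T$ steps. The single-copy formula for the mixing time of a product chain thus fails by an unbounded factor. For a class of channels that contains these examples, it can be replaced by a two-copy formula.

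\begin{theorem}\label{thm:two}
Let $\cE$ be a primitive channel that satisfies KMS detailed balance and is real in an eigenbasis of its fixed point. Then for every $r\ge2$,
\begin{equation}
\frac1{10}\le\frac{\tmix(\cE^{\otimes r},\frac14)}{\tmix(\cE^{\otimes2},\frac1{4r})}\le15 .
\end{equation}
\end{theorem}

Mixing of tensor powers was studied by Kastoryano, Reeb and Wolf \cite{KRW}, whose bounds lose a factor of the dimension. They raised the possibility that an entangled encoding increases the storage time, in the different regime of a fixed chain and many copies. Cao \cite{Cao} showed that exact tensorization of SDPI constants can fail, and versions of these constants with reference systems are developed in \cite{GR,HGNW}. It is also known that one step of an approximately randomizing channel need not destroy correlations with a noiseless reference \cite{HLSW}.

The closest two-channel effects are superactivation of capacities \cite{SY,CS} and non-additivity of the minimum output entropy \cite{Has}. Free groups have been used for the latter \cite{Col,ZZCW}, and the violation is now known to be unbounded \cite{Wang}. These results concern one layer of noise. Theorem~\ref{thm:main} requires the output of each layer to be a good code for the next one, and it requires the channel to be its own time reversal.

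We meet both requirements with conditional expectations onto subgroups of a finite group. The subgroups must have large common intersections, and yet behave as if they were free. Our freeness estimate is Powers' argument \cite{Pow}. Building a finite group through successive deep finite quotients is an idea from the work of Januszkiewicz and \'Swi\k{a}tkowski \cite{JS} and of Otto \cite{Otto}, although we do not use their theorems.

Sections \ref{sec:groups} and \ref{sec:channel} prove Theorem~\ref{thm:main}, Section~\ref{sec:two} proves Theorem~\ref{thm:two}, and Section~\ref{sec:app} gives the consequences for $f$-divergences. Three lemmata are proved in the appendix.

\section{Preliminaries}
Hilbert spaces of quantum systems are finite-dimensional, except in Corollary~\ref{cor:inf}. Channels are completely positive trace-preserving maps, and $\cE^*$ is the Hilbert--Schmidt adjoint of $\cE$. We write $\norm\cdot_p$ for the Schatten norms, $\norm\cdot_\diamond$ for the diamond norm, and $[M]=\{1,\dots,M\}$. Trace distance means $\frac12\norm{\rho-\sigma}_1$. We use Uhlmann's theorem, the Fuchs--van de Graaf inequalities and the gentle measurement lemma in their standard forms \cite{Wat}.

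\begin{definition}
A channel $\cE$ is primitive if $\cE^{\circ n}(\rho)$ converges to the same state $\pi>0$ for every state $\rho$. With $\cR(X)=\Tr[X]\pi$, we set
\begin{align*}
\Delta(\cE)&=\sup_\rho\tfrac12\norm{\cE(\rho)-\pi}_1,\qquad
\Delta_\diamond(\cE)=\tfrac12\norm{\cE-\cR}_\diamond,\\
&\tmix(\cE,\delta)=\min\{n\ge1:\Delta(\cE^{\circ n})\le\delta\}.
\end{align*}
\end{definition}
Since $2\Delta(\cE)$ is the trace-norm operator norm of $\cE-\cR$ on Hermitian operators,
\begin{equation}\label{eq:submult}
\Delta(\cE^{\circ(m+n)})\le2\Delta(\cE^{\circ m})\Delta(\cE^{\circ n}).
\end{equation}

\begin{definition}[Detailed balance \cite{Temme}]
Let $g>0$ be operator monotone decreasing, with $g(1)=1$ and $xg(x)=g(1/x)$. Let $\Omega^g_\pi=R_\pi^{-1}g(L_\pi R_\pi^{-1})$, where $L_\pi,R_\pi$ denote left and right multiplication. The channel $\cE$ satisfies $g$-detailed balance if
$(\Omega_\pi^g)^{-1}\circ\cE^*=\cE\circ(\Omega^g_\pi)^{-1}$.
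The case $g(x)=x^{-1/2}$ is KMS detailed balance.
\end{definition}
The associated divergence is $\chi^2_g(\rho\Vert\pi)=\langle\rho-\pi,\Omega^g_\pi(\rho-\pi)\rangle$. For $\pi=\mathds1/d$, it equals $d\norm{\rho-\pi}_2^2$, and every detailed-balance condition reduces to $\cE=\cE^*$. Given an eigenbasis of $\pi$, we put $\overline\cE(X)=\overline{\cE(\overline X)}$ and call $\cE$ \emph{real} if $\overline\cE=\cE$.

We also need some notation for countable groups. Let $\lambda$ be the left regular representation of $\Gamma$ on $\ell^2(\Gamma)$, and let $\tau$ be the indicator function of the identity. Functions on $\Gamma$ are extended linearly to the group algebra $\mathbb C\Gamma$, so that $\tau$ becomes the canonical trace.

\begin{definition}
An element of $\mathbb CH$ is a contraction if its norm is at most one in every unitary representation of the group $H$. For a function $v$ defined on $H$, let
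\[
\norm v_H=\sup\{\re v(x):x\in\mathbb CH\text{ a contraction}\}.
\]
An ensemble on $\Gamma$ is a finite family $(\omega_y)$ of positive definite functions on $\Gamma$ with $\sum_y\omega_y=\tau$.
\end{definition}
A member of an ensemble is dominated by $\tau$. It therefore has the form $\omega(g)=\langle\psi,\lambda(g)\psi\rangle$ with $\psi\in\ell^2(\Gamma)$.

A group is \emph{residually finite} if every finite subset injects into some finite quotient. Every group has a largest residually finite quotient. A free product of finitely many finite groups is virtually free, and hence residually finite. Finitely generated Coxeter groups are linear, and hence residually finite by Mal'cev's theorem \cite{Davis}.

\section{Finite groups with nearly free subgroups}\label{sec:groups}
In this section we construct the group on which the channel acts. Fix integers $L,M\ge2$ and a finite group $Z$. Let $I=[M]^L$, and let $F$ be the free product of copies $Z_i$ of $Z$, one for each $i\in I$.

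A \emph{cell} is a subset of $I$ obtained by fixing the values of some coordinates. Its \emph{type} is the set of coordinates that are not fixed. If $\ell$ belongs to the type of $C$, then $C$ is partitioned by the cells $C_{\ell,a}=\{i\in C:i_\ell=a\}$, $a\in[M]$. The cells $I_{\ell,a}$ are called \emph{slabs} in direction $\ell$. For a quotient $\Gamma$ of $F$, let $\Gamma_C$ be the subgroup generated by the images of the $Z_i$ with $i\in C$, and write $\Gamma_{\ell,a}$ when $C=I_{\ell,a}$.

\begin{definition}
For a positive definite function $\omega$ on $\Gamma$, let
\[
b_\ell(\omega)=\frac1M\sum_{a=1}^M\norm{\omega-\omega(1)\tau}_{\Gamma_{\ell,a}} .
\]
The bias $\beta(\Gamma)$ is the supremum of $\sum_yb_\ell(\omega_y)$ over all $\ell\in[L]$ and all ensembles $(\omega_y)$ on $\Gamma$.
\end{definition}

Small bias means that a typical member of any ensemble looks maximally mixed on a typical slab. Our aim is the following.

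\begin{prop}\label{prop:group}
Every homomorphism $\varphi$ from $F$ to a finite group factors through a finite quotient $G$ of $F$ with $\beta(G)\le5\cdot2^L/\sqrt M$.
\end{prop}

We will make the groups of the cells finite one type at a time, and control each step through the following property.

\begin{definition}
Let $1\in E_{\ell,a}\subseteq\Gamma_{\ell,a}$. We say $\Gamma$ is free outside the sets $E_{\ell,a}$ if for every $\ell$ there are disjoint sets $Q_1,\dots,Q_M\subseteq\Gamma$ with
\[
h(\Gamma\setminus Q_a)\subseteq Q_a\qquad\text{for all }h\in\Gamma_{\ell,a}\setminus E_{\ell,a}.
\]
\end{definition}

\begin{lemma}\label{lem:powers}
Let $\Gamma$ be free outside the $E_{\ell,a}$, let $\omega$ belong to an ensemble on $\Gamma$, and fix $\ell$. There are positive definite functions $u_a$ that vanish on $\Gamma_{\ell,a}\setminus E_{\ell,a}$ and satisfy $u_a(1)\le\omega(1)$ and
\[
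\frac1M\sum_a\norm{\omega-u_a}_{\Gamma_{\ell,a}}\le\frac{2\omega(1)}{\sqrt M}.
\]
Moreover, $\beta(F)\le4/\sqrt M$.
\end{lemma}

For a finitely supported function $v$, put $\hat v=\sum_hv(h)h^{-1}$.

\begin{lemma}\label{lem:tests}
Let $E$ be a finite subset of a group $H$, and let $\gamma>0$. There is a finite set $X\subset\mathbb CH$ of contractions with the following property. For every quotient $H'$ of $H$ into which $E$ injects, and every function $v$ on $H'$ that is supported on the image of $E$ and has $|v|\le1$,
\[
\norm v_{H'}\le\tau(|\lambda(\hat v)|)\le\max_{x\in X}\re v(x)+\gamma .
\]
Here $x$ is mapped to $\mathbb CH'$, and $\tau,\lambda$ refer to $H'$. In particular, $\norm v_H=\tau(|\lambda(\hat v)|)$ for every finitely supported $v$ on $H$.
\end{lemma}

Together, these lemmata show that deep quotients inherit small bias, provided the exceptional sets do not grow.

\begin{prop}\label{prop:limit}
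Let $\Gamma$ be a quotient of $F$, and let $E_{\ell,a}\subseteq\Gamma_{\ell,a}$ be finite sets containing $1$. Let $\Gamma^{(n)}$ be quotients of $\Gamma$ such that each $g\ne1$ has non-trivial image for all large $n$. If every $\Gamma^{(n)}$ is free outside the images of the $E_{\ell,a}$, then
\[
\limsup_{n\to\infty}\beta(\Gamma^{(n)})\le\beta(\Gamma)+4/\sqrt M .
\]
\end{prop}
\begin{proof}
Fix $\ell$ and $\gamma>0$. Let $X_a$ be the set given by Lemma~\ref{lem:tests} for $E_{\ell,a}\subseteq\Gamma_{\ell,a}$, and put
$Y=\{\frac1M\sum_ax_a:x_a\in X_a\}$.
This finite subset of $\mathbb C\Gamma$ does not depend on $n$.

Take $n$ so large that each $E_{\ell,a}$ injects into $\Gamma^{(n)}$. Let $\omega$ belong to an ensemble on $\Gamma^{(n)}$, and take $u_a$ from Lemma~\ref{lem:powers}. On $\Gamma^{(n)}_{\ell,a}$, the function $u_a-\omega(1)\tau$ is bounded by $\omega(1)$ and supported on the image of $E_{\ell,a}$. We replace $\omega$ by $u_a$, apply Lemma~\ref{lem:tests}, and replace $u_a$ by $\omega$ again. Averaging over $a$ gives
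\begin{equation}\label{eq:tests}
\begin{aligned}
b_\ell(\omega)\le{}&\max_{y\in Y}\re(\omega-\omega(1)\tau)(y)\\
&+(4/\sqrt M+\gamma)\,\omega(1).
\end{aligned}
\end{equation}

Now choose any ensemble on each $\Gamma^{(n)}$. Assign to each member a maximizer $y$ in \eqref{eq:tests}, and let $\omega^{(n)}_y$ be the sum of the members assigned to $y$. The sum of $b_\ell$ over the ensemble is at most
\begin{equation}\label{eq:merged}
\sum_{y\in Y}\re\big(\omega_y^{(n)}-\omega_y^{(n)}(1)\tau\big)(y)+4/\sqrt M+\gamma .
\end{equation}
Pull all functions back to $\Gamma$. They are bounded by one, so every subsequence has a further subsequence along which each $\omega_y^{(n)}$ converges pointwise to a positive definite function $\omega_y$. The pulled-back traces converge pointwise to $\tau$, so $(\omega_y)$ is an ensemble on $\Gamma$. The sum in \eqref{eq:merged} then converges to a number that is at most $\sum_yb_\ell(\omega_y)\le\beta(\Gamma)$. As $\ell$, $\gamma$ and the ensembles were arbitrary, the claim follows.
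\end{proof}

To supply the sets $Q_a$, we use an auxiliary group in which suitable conjugates play ping-pong while prescribed subgroups stay finite. For a finite group $B$, let
\[
\Wr(B)=\mathbb Z_2^{[M]\times B}\rtimes B,
\]
where $B$ acts by left translation of the second index. Let $\xi_a$ be the generator with index $(a,1)$.

\begin{lemma}\label{lem:cox}
Let $P$ be residually finite, and let $S=S^{-1}$ be a finite subset containing $1$. There are a residually finite group $W\supseteq P$, involutions $\xi_1,\dots,\xi_M\in W$, and disjoint sets $Q_1,\dots,Q_M\subseteq W$ such that:
\begin{enumerate}
\item $\xi_ah\xi_a(W\setminus Q_a)\subseteq Q_a$ for all $h\in P\setminus S$;
\item for every subgroup $B$ of $P$ contained in $S$, the group generated by $B$ and the $\xi_a$ is $\Wr(B)$, with the generators identified as above.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:group}]
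List the types as $J_0=\emptyset,J_1,\dots,J_m=[L]$ in order of non-decreasing size, so that $m=2^L-1$. Let $\cC_j$ be the set of cells of types $J_0,\dots,J_j$. At stage $j$ we will have chosen a finite quotient $G_C$ of $F_C$ for each $C\in\cC_j$. Let $\Gamma^j$ be the largest residually finite quotient of $F$ in which the relations of these $G_C$ hold. A homomorphism from $F$ to a residually finite group factors through $\Gamma^j$ exactly when its restriction to each $F_C$, $C\in\cC_j$, factors through $G_C$.

Suppose $\ell$ is in the type of $C$ and the groups $G_{C_{\ell,a}}$ have been chosen. Put $B_{C,\ell}=\prod_aG_{C_{\ell,a}}$. Since $F_C$ is the free product of the $F_{C_{\ell,a}}$, there is a homomorphism
\[
\theta_{C,\ell}:F_C\to\Wr(B_{C,\ell})
\]
that sends $h\in F_{C_{\ell,a}}$ to $\xi_ah\xi_a$, with $h$ read in the $a$-th factor of $B_{C,\ell}$. We maintain four properties:
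\begin{enumerate}
\item[(a)] $\Gamma^j_C=G_C$ for all $C\in\cC_j$;
\item[(b)] $\theta_{C,\ell}$ factors through $G_C$ for all $C\in\cC_j$ and all $\ell$ in the type of $C$;
\item[(c)] $\varphi$ factors through $\Gamma^j$;
\item[(d)] $\beta(\Gamma^j)\le5(j+1)/\sqrt M$.
\end{enumerate}
At stage $0$ take $G_{\{i\}}=Z_i$. Then $\Gamma^0=F$, and (d) is Lemma~\ref{lem:powers}. At stage $m$, the group $G=\Gamma^m=G_I$ is finite and proves the proposition.

\emph{A consequence of (a) and (b).} Fix $\ell$, and put $P=\prod_a\Gamma^j_{\ell,a}$. Let $\mathcal A$ be the set of cells in $\cC_{j'}$ whose type contains $\ell$, where $j'$ is either $j$ or $j+1$. For $C\in\mathcal A$, the cells $C_{\ell,a}$ lie in $\cC_j$. By (a), $B_{C,\ell}$ is then a finite subgroup of $P$. Apply Lemma~\ref{lem:cox} with
\[
S=\{1\}\cup\bigcup_{C\in\mathcal A}B_{C,\ell},
\]
and define $\theta:F\to W$ by $h\mapsto\xi_ah\xi_a$ on $F_{\ell,a}$. For $C\in\mathcal A$, the restriction of $\theta$ to $F_C$ is $\theta_{C,\ell}$.

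We claim that $\theta$ factors through $\Gamma^j$. Let $C\in\cC_j$. If $\ell$ is in the type of $C$, then $\theta|_{F_C}$ factors through $G_C$ by (b). Otherwise $C$ lies in one slab in direction $\ell$, and $\theta|_{F_C}$ is conjugate to the natural map onto $\Gamma^j_C=G_C$. The claim follows because $W$ is residually finite.

\emph{Choosing the next groups.} Assume (a)--(d) at stage $j<m$. For each $\ell$, use the construction above with $j'=j+1$. Choose a finite quotient of $W$ that is injective on all the finite groups $\Wr(B_{C,\ell})$, $C\in\mathcal A$, and compose it with $\theta$. This gives $L$ homomorphisms from $\Gamma^j$ to finite groups.

Let $K_1\supseteq K_2\supseteq\cdots$ be finite-index normal subgroups of $\Gamma^j$ with trivial intersection. We may assume that $K_1$ lies in the kernels of these $L$ homomorphisms and of $\varphi$, and that it meets each $G_C$, $C\in\cC_j$, trivially. For a given $n$ and each cell $C$ of type $J_{j+1}$, let $G_C$ be the image of $F_C$ in $\Gamma^j/K_n$. Call the resulting group of stage $j+1$ $\Gamma^{(n)}$. The universal property gives surjections
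\begin{equation}\label{eq:sandwich}
\Gamma^j\longrightarrow\Gamma^{(n)}\longrightarrow\Gamma^j/K_n .
\end{equation}
By \eqref{eq:sandwich} and the choice of $K_1$, properties (a)--(c) hold at stage $j+1$ for every $n$.

\emph{Bounding the bias.} Since (a) and (b) now hold at stage $j+1$, we can apply the construction of $\theta$ to $\Gamma^{(n)}$, with $\mathcal A\subseteq\cC_{j+1}$ as before. Pull the sets $Q_a$ back along $\theta:\Gamma^{(n)}\to W$. An element $h\ne1$ of the factor $\Gamma^{(n)}_{\ell,a}$ lies in $S$ only if it lies in $G_{C_{\ell,a}}$ for some $C\in\mathcal A$. Hence $\Gamma^{(n)}$ is free outside the images of
\[
E_{\ell,a}=\{1\}\cup\bigcup_{C\in\mathcal A}\Gamma^j_{C_{\ell,a}}.
\]
Each $C_{\ell,a}$ here belongs to $\cC_j$, so these sets are finite and independent of $n$. By \eqref{eq:sandwich}, Proposition~\ref{prop:limit} applies. It gives $\beta(\Gamma^{(n)})\le\beta(\Gamma^j)+5/\sqrt M$ for large $n$, and any such $n$ completes the induction.
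\end{proof}

\section{Mixing of one copy and storage in two}\label{sec:channel}
In this section we prove Theorem~\ref{thm:main}. The parameters $L$, $M$ and $q$ will be chosen at the end. Take $Z=S_{k+1}\times\mathbb Z_q$, where $S_{k+1}$ is the symmetric group. Let $\varphi:F\to Z^I\times Z$ send $z\in Z_i$ to $z$ in the $i$-th coordinate of $Z^I$ and to $z$ in the last factor. Let $G$ be the group from Proposition~\ref{prop:group}, and put
\[
d=|G|,\qquad\alpha=(5\cdot2^L/\sqrt M)^{1/2}.
\]
We assume $\alpha\le1/18$. The system is $\ell^2(G)=\mathbb C^d$, on which the $\lambda(g)$ are real permutation matrices.

For a subgroup $H\le G$, let
\begin{equation}
\cP_H(X)=\frac1d\sum_{h\in H}\Tr[X\lambda(h)]\,\lambda(h)^* .
\end{equation}
This is the trace-preserving conditional expectation onto $\lambda(\mathbb CH)$, so it is a real self-adjoint channel. The same is true of
\[
\Phi=\frac1{LM}\sum_{\ell,a}\cP_{G_{\ell,a}} .
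\]
Small bias says that $\Phi$ forgets most inputs. We first add a filter that deals with the remaining inputs and hardly disturbs a system whose marginal is $\pi$.

\begin{prop}\label{prop:filter}
There is a real self-adjoint channel $\cT$ such that:
\begin{enumerate}
\item $\norm{\Phi\circ\cT(\rho)-\pi}_1\le9\alpha$ for every state $\rho$;
\item $\frac12\norm{(\cT\otimes\id)(\sigma)-\sigma}_1\le4\sqrt\alpha$ for every bipartite state $\sigma$ whose first marginal is $\pi$.
\end{enumerate}
\end{prop}
\begin{proof}
If $\omega(g)=\Tr[\rho\lambda(g)]$, then $\norm{\cP_H(\rho)-\pi}_1=\norm{\omega-\tau}_H$ by Lemma~\ref{lem:tests}, since $\lambda|_H$ is a multiple of the regular representation of $H$. For any orthonormal basis $(\psi_y)$, the functions $\frac1d\langle\psi_y,\lambda(\cdot)\psi_y\rangle$ form an ensemble. Therefore
\begin{equation}\label{eq:avg}
\frac1d\sum_y\norm{\Phi(|\psi_y\rangle\langle\psi_y|)-\pi}_1\le\alpha^2 .
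\end{equation}
Call a unit vector bad if its output under $\Phi$ differs from $\pi$ by more than $\alpha$ in trace norm. Take a maximal orthonormal family of bad vectors. Extending it to a basis and using \eqref{eq:avg} shows that it has at most $\alpha d$ members.

Let $\Pi^\perp$ project onto the span of this family and its complex conjugate, and put $\Pi=\mathds1-\Pi^\perp$. Both projections are real, and $c=\Tr\Pi^\perp\le2\alpha d$. By maximality, the range of $\Pi$ contains no bad vector. With $\kappa=c/(d-c)\le4\alpha$, define
\[
\cT(X)=(1-\kappa)\Pi X\Pi+\frac{\Tr[\Pi^\perp X]\Pi+\Tr[\Pi X]\Pi^\perp}{d-c}.
\]
This map is completely positive, trace-preserving, real and self-adjoint. The state $\cT(\rho)$ is a mixture in which a state supported on $\Pi$ has weight at least $1-\kappa$. Item 1 follows, since $\alpha+2\kappa\le9\alpha$.

For Item 2, the gentle measurement lemma gives $\norm{\Pi\sigma\Pi-\sigma}_1\le2\sqrt{c/d}$. The term $\kappa\Pi\sigma\Pi$ and the two terms coming from the fraction each have trace norm $c/d$. The trace distance is thus at most $\frac52\sqrt{2\alpha}\le4\sqrt\alpha$.
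\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\cK=\Phi\circ\cT$ and
\begin{equation}
\cE=\cK^*\circ\cK=\cT\circ\Phi\circ\Phi\circ\cT .
\end{equation}
This is a real self-adjoint channel, which is Item 1.

\emph{One copy.} We adapt the classical comparison of separation distance and total variation for reversible chains \cite{LP}. For a state $\rho$ and a unit vector $\phi$, let $\sigma_1=\cK(\rho)$ and $\sigma_2=\cK(|\phi\rangle\langle\phi|)$. Their trace distance is at most $9\alpha$. By the Cauchy--Schwarz and Fuchs--van de Graaf inequalities,
\begin{equation}\label{eq:sep}
\begin{aligned}
\langle\phi|\cE(\rho)|\phi\rangle&=\norm{\sqrt{\sigma_1}\sqrt{\sigma_2}}_2^2\\
&\ge\tfrac1d\norm{\sqrt{\sigma_1}\sqrt{\sigma_2}}_1^2\ge\tfrac1d(1-18\alpha).
\end{aligned}
\end{equation}

\emph{Encoding.} The last component of $\varphi$ gives a map $G\to Z\to S_{k+1}$. Compose it with the standard $k$-dimensional irreducible unitary representation of $S_{k+1}$ to get a representation $\varrho$ of $G$. It is irreducible on every $Z_i$ and trivial on every subgroup $\mathbb Z_q\le Z_i$.

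Let $U(g)=\lambda(g)\otimes\lambda(g)$. If $H\le G$ contains some $Z_i$, then Schur orthogonality shows that
\[
\iota_H(X)=\frac k{|H|}\sum_{h\in H}\Tr[X\varrho(h)^*]\,U(h)
\]
is a $*$-homomorphism on the $k\times k$ matrices. Hence $\cV_H=\frac{|H|}{kd^2}\iota_H$ is completely positive. Since $\Tr\lambda(g)=0$ for $g\ne1$, it is a channel, both marginals of each of its output states equal $\pi$, and
\begin{equation}\label{eq:moments}
\Tr[\cV_H(X)U(g)]=
\begin{cases}\Tr[X\varrho(g)],&g\in H,\\0,&g\notin H.\end{cases}
\end{equation}
We take $\Enc=\cV_G$.

\emph{The effect of the noise.} Fix an input, possibly entangled with a reference. The channel $\cE^{\circ n_1}\otimes\cE^{\circ n_2}$ contains at most $4T$ applications of $\cT$. All maps involved are local and unital, so the marginal on each copy is $\pi$ throughout. By Proposition~\ref{prop:filter}, deleting the applications of $\cT$ one at a time changes the output by at most $16T\sqrt\alpha$ in trace distance.

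What remains is $\Phi^{\circ2n_1}\otimes\Phi^{\circ2n_2}$, which applies the conditional expectations of at most $4T$ independent uniformly random slabs. Except with probability $8T^2/L$, their directions are distinct. In that case the slabs intersect in a non-empty cell $C$. Let $H$ be the intersection of their groups in $G$. Each conditional expectation, on either copy, fixes $U(g)$ if $g$ belongs to its group and annihilates $U(g)$ otherwise. Together they turn $\cV_G$ into $\cV_H$. Moreover,
\begin{equation}\label{eq:inter}
Z_i\le H\ \ (i\in C),\qquad Z_i\cap H=\{1\}\ \ (i\notin C).
\end{equation}
For the second statement, take a chosen slab that omits $i$. The $i$-th coordinate of the map $G\to Z^I$ is trivial on the group of this slab and injective on $Z_i$.

\emph{Decoding.} Let $\Dec_i$ be the channel with adjoint
\[
\Dec_i^*(Y)=\iota_{Z_i}(Y)+\tfrac1k\Tr[Y]\big(\mathds1-\iota_{Z_i}(\mathds1)\big).
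\]
If $i\in C$, then \eqref{eq:moments} and Schur orthogonality give $\Tr[\cV_H(X)\iota_{Z_i}(Y)]=\Tr[XY]$. Thus $\Dec_i\circ\cV_H=\id$.

The decoder does not know $C$, so it searches for an element of it with the projections
\[
e_i=\frac1q\sum_{z\in\mathbb Z_q\le Z_i}U(z).
\]
It measures $\{e_i,\mathds1-e_i\}$ in a fixed order until the outcome $e_i$ first occurs, and then applies $\Dec_i$. If this never happens, it outputs a fixed state. This defines $\Dec$.

By \eqref{eq:moments} and \eqref{eq:inter}, the expectation of $e_i$ in any output of $\cV_H$ is $1$ for $i\in C$ and $1/q$ for $i\notin C$. Let $\Psi$ be a unit vector purifying this output together with the reference. Let $i$ be the first element of $C$, and let $K$ be the product of projections that describes stopping at $i$. Telescoping gives
\[
\norm{K\Psi-\Psi}\le\nu:=M^L/\sqrt q .
\]
This branch therefore differs from $|\Psi\rangle\langle\Psi|$ by at most $2\nu$ in trace norm, and the other branches have total probability at most $2\nu$. It follows that $\frac12\norm{\Dec\circ\cV_H-\id}_\diamond\le2\nu$.

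\emph{Parameters.} The left-hand side of \eqref{eq:memory} is at most
\[
8T^2/L+16T\sqrt\alpha+2M^L/\sqrt q .
\]
Choose $L$ so that the first term is at most $\ve/3$. Then choose $M$ so that the second is at most $\ve/3$ and $18\alpha\le\ve$. Since $\alpha$ does not depend on $Z$, we can finally choose $q$ so that the third is at most $\ve/3$. This proves Item 3, and \eqref{eq:sep} proves Item 2.
\end{proof}

Because $n_1$ and $n_2$ may differ, the theorem carries over to continuous time. The semigroup $e^{t(\cE-\id)}$ applies $\cE$ a Poisson number of times. Item 2 gives $\cE^{\circ n}(\rho)\ge(1-\ve^n)\pi$, so one copy is within $e^{-(1-\ve)t}$ of equilibrium. By Markov's inequality, two copies store the encoded system with error at most $\ve+2t/T$.

\section{Two copies suffice}\label{sec:two}
In this section we prove Theorem~\ref{thm:two}. Under KMS detailed balance, the conjugate channel is essentially as good a partner for $\cE$ as a noiseless reference.

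\begin{prop}\label{prop:conj}
Let $\cE$ be primitive and satisfy KMS detailed balance. Then
\[
\Delta_\diamond(\cE^{\circ3n})\le4\,\Delta\big((\overline\cE\otimes\cE)^{\circ n}\big)^{1/2}.
\]
\end{prop}
\begin{proof}
Put $\delta=\Delta((\overline\cE\otimes\cE)^{\circ n})$. Let $\Psi$ be the pure state with vector $\sum_i\sqrt{\pi_i}|ii\rangle$, so that
$\Tr[\Psi(X^{\mathsf T}\otimes Y)]=\Tr[\sqrt\pi X\sqrt\pi Y]$.
By this identity, KMS detailed balance says that $(\overline\cE\otimes\id)(\Psi)=(\id\otimes\cE)(\Psi)$. Hence $(\id\otimes\cE^{\circ2n})(\Psi)=(\overline\cE\otimes\cE)^{\circ n}(\Psi)$ is within distance $\delta$ of $\pi\otimes\pi$.

Let $\sigma=(\id\otimes\cE^{\circ n})(\rho)$ for any bipartite state $\rho$. Its second marginal is within $\delta$ of $\pi$. By Uhlmann's theorem, $\sigma$ is within $\sqrt{2\delta}$ of a state $\sigma'$ whose second marginal is $\pi$. Every such state is obtained from $\Psi$ by a channel on the first system, so
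\[
\tfrac12\norm{(\id\otimes(\cE^{\circ2n}-\cR))(\sigma')}_1\le\delta .
\]
Replacing $\sigma'$ by $\sigma$ adds at most $2\sqrt{2\delta}$, and $\delta+2\sqrt{2\delta}\le4\sqrt\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Write $\Delta_r(n)=\Delta((\cE^{\otimes r})^{\circ n})$. Suppose $\Delta_2(n)\le1/(4r)$. By \eqref{eq:submult}, $\Delta_2(5n)\le1/(64r^5)\le1/(512r^2)$. Replacing the tensor factors by $\cR$ one at a time and using Proposition~\ref{prop:conj} gives
\[
\Delta_r(15n)\le r\Delta_\diamond(\cE^{\circ15n})\le4/\sqrt{512}<1/4 .
\]

Conversely, suppose $\Delta_r(n)\le1/4$. Then $\Delta_r(5n)\le1/64$. Let $\sigma$ be any output of $(\cE^{\otimes2})^{\circ5n}$, and let $\mathsf F=\norm{\sqrt\sigma\sqrt{\pi\otimes\pi}}_1$. Running $m=\lfloor r/2\rfloor\ge r/3$ independent pairs shows that $\mathsf F^m\ge63/64$. Therefore
\[
\tfrac14\norm{\sigma-\pi\otimes\pi}_1^2\le1-\mathsf F^2\le\frac2m\ln\frac{64}{63}\le\frac1{8r}.
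\]
By \eqref{eq:submult}, $\Delta_2(10n)\le1/(4r)$.
\end{proof}

\section{Application to quantum $f$-divergences}\label{sec:app}
In this section we express Theorem~\ref{thm:main} in terms of contraction, using the axiomatic setting of \cite{TTG}.

\begin{definition}
Let $f$ be convex and twice continuously differentiable on $(0,\infty)$, with $f(1)=f'(1)=0$ and $f''(1)>0$. A quantum $f$-divergence $\Df$ is a function on pairs of states, in every finite dimension, that satisfies data processing and equals the Csisz\'ar divergence $D_f$ on commuting pairs. Its SDPI constant and contraction coefficient are
\[
\eta_{\Df}(\cE,\sigma)=\sup_\rho\frac{\Df(\cE(\rho)\Vert\cE(\sigma))}{\Df(\rho\Vert\sigma)}
\]
and $\eta_{\Df}(\cE)=\sup_\sigma\eta_{\Df}(\cE,\sigma)$. The denominator is restricted to be positive and finite.
\end{definition}

Examples are the Hirche--Tomamichel (HT) divergences \cite{HT} and, for operator convex $f$, the Petz and Matsumoto divergences \cite{Mat,HM}. The HT divergences, which include the Umegaki relative entropy, and the Matsumoto divergences are jointly convex and monotone under positive trace-preserving maps \cite{HT,Mat,HM}.

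\begin{theorem}\label{thm:f}
Let $\cE$ be as in Theorem~\ref{thm:main}, let $\mathcal N=(\cE\otimes\cE)^{\circ T}$, and let $\Df$ be a quantum $f$-divergence.
\begin{enumerate}
\item We have $\eta_{\Df}(\cE,\pi)\le\ve$. If $\Df$ is jointly convex and monotone under positive trace-preserving maps, then also $\eta_{\Df}(\cE)\le\ve$.
\item For every $g$, $\eta_{\chi^2_g}(\cE\otimes\cE,\pi\otimes\pi)\le\ve^2$.
\item Let $\gamma>0$. If $\ve$ and $1/k$ are small enough in terms of $f$ and $\gamma$ alone, then $\eta_{\Df}(\mathcal N)\ge1-\gamma$. If in addition $s=\lim_{x\to\infty}f(x)/x$ is finite, then $\eta_{\Df}(\mathcal N,\pi\otimes\pi)\ge1-\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\cE=(1-\ve)\cR+\ve\Lambda$, where $\Lambda$ is positive, unital and trace-preserving. The spectrum of $\Lambda(\rho)$ is the image of the spectrum of $\rho$ under a doubly stochastic matrix. Every state commutes with $\pi$, so classical convexity and data processing give
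\[
\Df(\cE(\rho)\Vert\pi)\le\ve\,\Df(\Lambda(\rho)\Vert\pi)\le\ve\,\Df(\rho\Vert\pi).
\]
Under the extra hypotheses, the same two steps apply to any pair of inputs. This proves Item 1.

The same argument gives $\norm{\cE(\rho)-\pi}_2=\ve\norm{\Lambda(\rho)-\pi}_2\le\ve\norm{\rho-\pi}_2$. So the eigenvalues of the self-adjoint map $\cE$ on traceless operators have modulus at most $\ve$. The same then holds for $\cE\otimes\cE$, which proves Item 2.

For Item 3, fix distinct binary distributions $p,p'$ of full support, and encode them in two orthogonal states of $\mathbb C^k$. The encoded states have divergence at most $D_f(p\Vert p')$. After $\mathcal N$, decoding and a binary measurement produce distributions within $\ve$ of $p$ and $p'$. Data processing and continuity give the first claim.

For the second claim, choose an eigenvector $\phi$ of $\Dec(\pi\otimes\pi)$ with eigenvalue $y\le1/k$, and put
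\[
\rho=\tfrac12\Enc(|\phi\rangle\langle\phi|)+\tfrac12\pi\otimes\pi .
\]
Convexity gives $f(x)\le f(\frac12)+s(x-\frac12)$ for $x\ge\frac12$. Hence $\Df(\rho\Vert\pi\otimes\pi)\le f(\frac12)+s/2$. Decoding $\mathcal N(\rho)$ and testing for $\phi$ succeeds with a probability $x$ that satisfies $|x-\frac12|\le\ve+1/k$. Thus
\[
\Df(\mathcal N(\rho)\Vert\pi\otimes\pi)\ge yf\Big(\frac xy\Big)+(1-y)f\Big(\frac{1-x}{1-y}\Big).
\]
As $\ve$ and $1/k$ tend to zero, the right-hand side tends to $s/2+f(\frac12)>0$.
\end{proof}

The condition $s<\infty$ covers the Hellinger divergence and the reverse relative entropy. By Item 2, some growth condition is necessary. For the relative entropy itself, Item 3 concerns only the contraction coefficient, and we claim no lower bound on its two-copy SDPI constant at the fixed point.

By Item 2 and \cite{TTG}, the asymptotic contraction rate of the two copies is at most $\ve^2$ for the divergences treated there. In finite dimension, it is the onset of this rate that is delayed. For infinite systems the rate itself fails to tensorize. Below, $\Delta$ is defined by a supremum over normal states, with the trace as the fixed point.

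\begin{cor}\label{cor:inf}
For every $\ve\in(0,1)$ there is a self-adjoint channel $\cE$ on the hyperfinite $\mathrm{II}_1$ factor such that, for all $n\ge1$,
\[
\Delta(\cE^{\circ n})\le\ve^n,\qquad\Delta\big((\cE\otimes\cE)^{\circ n}\big)\ge1/4 .
\]
\end{cor}
\begin{proof}
Choose $\cE_1,\cE_2,\dots$ successively from Theorem~\ref{thm:main}, where $\cE_m$ has parameters $T=m$, $k=2$ and $\ve_m=2^{-m-3}\ve/D_m^2$. Here $D_m$ is the product of the earlier dimensions. Let $\cE=\bigotimes_m\cE_m$ on the tracial infinite tensor product.

States whose densities involve finitely many factors are dense. For such a state, replace the channels $\cE_m$ by $\cR$ one at a time, starting with the last. At each step, expand the earlier factors into $D_m^2$ matrix blocks and use $\norm{(\cE_m-\cR)(X)}_1\le4\ve_m\norm X_1$. The step costs at most $2\ve_mD_m^2$ in trace distance. Thus $\Delta(\cE)\le\ve/4$, and \eqref{eq:submult} gives the first bound.

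For the second bound, encode two orthogonal states in the two copies of a factor with $m\ge n$. Their outputs have distance at least $1-2\ve_m\ge1/2$.
\end{proof}

The proof of Theorem~\ref{thm:main} uses compactness and gives no explicit bound on $d$. The comparison $\Delta_\diamond\le4d\,\Delta$ from \cite{KRW} shows that two copies can be slower than one by a factor of at most $O(\log d)$. We leave open the optimal dependence on $d$, and whether Theorem~\ref{thm:two} holds for channels that are not real.

\appendix
This appendix proves the three lemmata of Section~\ref{sec:groups}.

\begin{proof}[Proof of Lemma~\ref{lem:powers}]
Write $\omega(g)=\langle\psi,\lambda(g)\psi\rangle$. Let $\psi_a$ be obtained from $\psi$ by setting its entries on $Q_a$ to zero, and put $u_a(g)=\langle\psi_a,\lambda(g)\psi_a\rangle$. For $h\in\Gamma_{\ell,a}\setminus E_{\ell,a}$, the vector $\lambda(h)\psi_a$ is supported on $Q_a$, so $u_a(h)=0$. For every contraction $x$,
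\[
|\omega(x)-u_a(x)|\le2\norm\psi\,\norm{\psi-\psi_a}.
\]
The $Q_a$ are disjoint, so $\sum_a\norm{\psi-\psi_a}^2\le\norm\psi^2=\omega(1)$. The Cauchy--Schwarz inequality gives the first claim.

For each $\ell$, the group $F$ is the free product of the $F_{\ell,a}$. Let $Q_a$ consist of the reduced words whose first syllable lies in $F_{\ell,a}$. This shows that $F$ is free outside the sets $\{1\}$. On $F_{\ell,a}$ we then have $u_a=u_a(1)\tau$. Since $\omega(1)-u_a(1)\le\norm{\omega-u_a}_{F_{\ell,a}}$, it follows that $b_\ell(\omega)\le4\omega(1)/\sqrt M$. Summing over the ensemble finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tests}]
We have $v(x)=\tau(x\hat v)$, so the first inequality is H\"older's inequality for $\tau$. By approximating $1/(\sqrt s+\gamma/6)$ uniformly, choose a real polynomial $p$ such that
\[
s\,p(s)^2\le1,\qquad s\,p(s)\ge\sqrt s-\gamma/3
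\]
for $0\le s\le|E|^2$. Choose a finite $\gamma/3$-net, in the $\ell^1$ norm, of the set of functions on $E$ bounded by one. For $w$ in the net, put
\[
x_w=p(\hat w^*\hat w)\hat w^*\in\mathbb CH,
\]
and let $X$ be the set of these elements.

In every unitary representation, $\hat w$ has norm at most $|E|$. The first property of $p$ therefore shows that $x_w$ is a contraction. Applied in the regular representation of $H'$, the second gives $w(x_w)\ge\tau(|\lambda(\hat w)|)-\gamma/3$. Replacing $w$ by a function $v$ within $\ell^1$ distance $\gamma/3$, with $x_w$ fixed, changes each side by at most $\gamma/3$. This proves the second inequality. The last assertion follows by scaling and letting $\gamma\to0$ with $H'=H$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cox}]
Let $R$ be the right-angled Coxeter group generated by involutions $\xi_{a,p}$, $(a,p)\in[M]\times P$, in which $\xi_{a,p}$ and $\xi_{b,p'}$ commute exactly when $p^{-1}p'\in S$. The group $P$ acts on $R$ by left translation of the second index. Put $W=R\rtimes P$ and $\xi_a=\xi_{a,1}$.

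If $B\subseteq S$ is a subgroup, the generators $\xi_{a,p}$ with $p\in B$ commute with each other. They are independent in the abelianization of $R$. This gives Item 2.

For $w=rp$ with $r\in R$ and $p\in P$, let $D(w)$ be the set of generators with which some reduced word for $r$ begins. Any two reduced words for $r$ differ by exchanges of adjacent commuting letters \cite{Davis}. Consequently, the elements of $D(w)$ commute pairwise. Left multiplication by a generator $\xi$ toggles the membership of $\xi$ in $D(w)$, and it preserves the membership of every other generator that commutes with $\xi$. Left multiplication by $h\in P$ translates $D(w)$ by $h$.

Let $\Xi=\{\xi_1,\dots,\xi_M\}$, whose elements commute, and define
\[
Q_0=\{w:D(w)\cap\Xi=\emptyset\},\qquad Q_a=\xi_aQ_0 .
\]
Then $Q_a=\{w:D(w)\cap\Xi=\{\xi_a\}\}$, so these sets are disjoint. If $w\notin Q_0$ and $h\in P\setminus S$, then $D(hw)$ contains some $\xi_{b,h}$. This generator commutes with no element of $\Xi$, so $hw\in Q_0$. Conjugating by $\xi_a$ gives Item 1.

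It remains to show that each $rp\ne1$ survives in a finite quotient of $W$. If $p\ne1$, use the projection onto $P$. Otherwise, write $r$ as a word in generators whose second indices lie in a finite set $A\subseteq P$. Choose a finite quotient $P'$ of $P$ that is injective on $A^{-1}A\cup S$. Construct $W'=R'\rtimes P'$ from $P'$ and the image of $S$.

The natural homomorphism $W\to W'$ is injective on the generators indexed by $[M]\times A$, and it preserves both commutation and non-commutation among them. A subset of the generators of a Coxeter group generates the Coxeter group defined by the relations among that subset \cite{Davis}. Hence $r$ has non-trivial image. Finally, $W'$ is residually finite, because it contains the finitely generated Coxeter group $R'$ with finite index.
\end{proof}

\end{document}
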